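# Optimal Transport Loses Volume Level by Level, without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brenier image of a reference ball is a prediction region with exact coverage. For a Gaussian reference and a non-spherical, non-Gaussian elliptical target with finite variance, this region is known to be larger than the highest-density region (HDR) on some unspecified interval of coverage levels. We remove the moment assumption and locate the gap. For every such target with a log-convex or log-concave profile, including all Student laws, the gap holds outside a discrete set of levels. It holds at *every* level when the scatter matrix has two distinct eigenvalues, and hence always in the plane. We also extend the classification of targets with no gap from elliptical to star-shaped densities. Finally, for Gaussian scale mixtures with unbounded scale and a spread-out spectrum, we show that the volume ratio grows faster than exponentially with the dimension at every fixed level.

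## 1 Introduction

A prediction region is used at one coverage level, chosen in advance. To know that a construction wastes volume, one needs to know that it does so at that level.

Let $Q$ be the Brenier map from $\mathcal N(0,I_d)$ to an elliptical law that is neither spherical nor Gaussian. Assuming a finite second moment, Anonymous (2027, Theorem 2) proves that the images of centered balls under $Q$ have more volume than the HDRs on some open interval of levels. The argument refutes the hypothesis that almost all balls are sent to HDRs, so it does not locate the interval. Remark 3 of that paper leaves open both the removal of the moment condition and the extension to all levels.

We examine one level at a time. If there is no gap at radius $r$, the transport problem splits into an inner and an outer problem, whose solutions must agree on the sphere of radius $r$. We find two obstructions to this agreement.

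Our contributions, none of which needs a moment of the target, are as follows:

- For every non-spherical elliptical target, levels without a gap can accumulate only at critical points of an explicit function of one variable. If the scatter matrix has two distinct eigenvalues and the profile is locally Hölder, there are at most twice as many such levels as critical points (Theorem 2).
- For the usual families there are no critical points. With two eigenvalues, this gives a gap at every level (Corollary 3).
- For a Gaussian reference and star-shaped targets, only Gaussian and spherical laws have no gap at any level (Theorem 6).
- In high dimension, even the $d$-th root of the volume ratio can diverge at every level, with a condition number arbitrarily close to one (Theorem 7).

**Related work.** The closest results are Theorems 2, 17 and 18 of Anonymous (2027), from which we take the radial comparison map and the role of its non-symmetric Jacobian. That a radial map followed by a linear map need not be optimal goes back to Cuesta-Albertos et al. (1993, Prop. 3.14); see also arXiv:2612.19279, Prop. 2.14. Ansari & Rüschendorf (2026) bound the transport cost between elliptical laws with second moments by reducing the problem to the radii in each eigenspace. We use the same reduction. These last three results concern the cost, or the optimality of one explicit map, rather than the image of a given ball. Zhang et al. (2026) design transport-based regions that target volume directly.

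The idea of encoding planar transport by the joint distribution function of one source coordinate and one target coordinate, which solves an elliptic equation, is due to Shen & Zheng (2010); see also Xu & Yan (2014). Our addition is a comparison with the radial map, carried out on both sides of a sphere.

## 2 Prediction Regions and Exceptional Levels

Let $d\ge2$. We write $B_r$ for the centered open ball of radius $r$, $\mathbb S$ for the unit sphere, and $\sigma$ for the uniform law on $\mathbb S$.

**A1.** *The law $\mu_U$ of $U$ is the standard Gaussian ($\bar R=\infty$), the uniform law on $B_1$, or the spherical uniform law on $B_1$ ($\bar R=1$ in both cases).*

The spherical uniform law is the rotation-invariant law with $|U|$ uniform on $(0,1)$. In all three cases the density $f_U$ is radially nonincreasing.

**A2.** *The target $\mu$ has density $f(y)=g(N(y-m)^2)$. The profile $g:[0,\infty)\to(0,\infty)$ is continuous and strictly decreasing. The gauge $N$ is continuous, positively homogeneous of degree one, and positive off the origin.*

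We call such a target *star-shaped* and translate it so that $m=0$. It is *elliptical* if $N(y)=|A^{-1}y|$ with $A=\Sigma^{1/2}$ symmetric positive definite. It is *spherical* if $N$ is a multiple of the Euclidean norm.

Let $Q=\nabla\varphi$ be the a.e. unique gradient of a convex function that pushes $\mu_U$ to $\mu$. It exists without moments (McCann, 1995). Let $G$ and $F$ be the distribution functions of $|U|$ and of $N(Y)$, where $Y\sim\mu$. Then $F'(t)\propto t^{d-1}g(t^2)$. Set
$$a:=F^{-1}\circ G,\qquad \varrho(r):=a(r)/r .$$
The function $a$ is a $C^1$-diffeomorphism of $(0,\bar R)$ onto $(0,\infty)$. At level $1-\alpha=G(r)$, the Brenier region and the HDR are
$$C_r:=\{y:|Q^{-1}(y)|\le r\},\qquad H_r:=\{y:N(y)\le a(r)\}.$$
We always have $\operatorname{Vol}(C_r)\ge\operatorname{Vol}(H_r)$, with equality exactly when the two sets agree up to a null set (Anonymous, 2027, Lemma 12). The *exceptional set* is
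$$\mathcal E:=\{r\in(0,\bar R):\operatorname{Vol}(C_r)=\operatorname{Vol}(H_r)\}.$$

**Lemma 1** (Exceptional radii). *The set $\mathcal E$ is closed in $(0,\bar R)$. If $r\in\mathcal E$, then*
$$\operatorname{sign}\big(N(Q(u))-a(r)\big)=\operatorname{sign}(|u|-r)\qquad\text{for }0<|u|<\bar R .$$

Appendix A contains the proof and the regularity results that we use.

## 3 Optimal Transport Is Volume-Suboptimal Level by Level

**Theorem 2** (Location of the gap). *Assume A1 and A2, with $\mu$ elliptical and $\Sigma$ not a multiple of the identity.*

*(i) If $r\in(0,\bar R)$ is an accumulation point of $\mathcal E$, then $\varrho'(r)=0$.*

*(ii) If $\Sigma$ has exactly two distinct eigenvalues, of any multiplicities, and $g$ is locally Hölder on $(0,\infty)$, then*
$$\#\mathcal E\ \le\ 2\,\#\{r\in(0,\bar R):\varrho'(r)=0\}.$$

*Proof outline.* The full proofs are in Appendices B and C. Both compare the whitened Brenier map with the radial map,
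$$Z(u):=A^{-1}Q(u),\qquad T(u):=\varrho(|u|)\,u ,$$
which push $\mu_U$ to the same spherical law.

*(1)* In a thin shell between two exceptional radii, the gradient structure forces the first-order displacement to be parallel to $A^{-1}u$. Its radial part is proportional to $\varrho'$. Its tangential part would destroy the uniformity of directions unless $\varrho'=0$.

*(2)* With two eigenvalues the problem is planar. Where $\varrho'$ has a fixed sign, a minimum principle orders two distribution functions attached to $Z$ and $T$. Applied inside and outside an exceptional circle, it forces $Z=T$ on that circle. This produces an interior minimum, which the same principle forbids.

**Corollary 3** (Standard families). *Let $\mu$ be as in Theorem 2. Suppose that either*

*(a) the reference is Gaussian and $\log g$ is convex or concave, but not affine; or*

*(b) the reference is uniform on the ball and $g$ is locally Hölder on $(0,\infty)$.*

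*Then every compact subinterval of $(0,1)$ contains only finitely many exceptional levels. If $\Sigma$ has two distinct eigenvalues, in particular if $d=2$, then*
$$\operatorname{Vol}(C_r)>\operatorname{Vol}(H_r)\qquad\text{for every }r\in(0,\bar R).$$
*For the Gaussian reference and a Student target with any $\nu>0$ degrees of freedom, $\mathcal E$ is finite for every non-scalar $\Sigma$.*

The proof is in Appendix D.

**Remark 4** (Scope). The function $\varrho$ is constant only when the reference and the target are both Gaussian. Part (i) alone therefore implies Theorems 2 and 17 of Anonymous (2027), without their moment conditions.

Case (a) covers the profiles $e^{-s^\beta}$ with $\beta\neq1$. By Hölder's inequality it also covers all non-Gaussian scale mixtures of Gaussians that satisfy A2, such as the Cauchy law. The anisotropic Student targets in Table 1 of Anonymous (2027) have two eigenvalues, so each has a strict gap at the 90% level used there.

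**Remark 5** (Spherical uniform reference). Here $\varrho'(r)=0$ means $tF'(t)=F(t)$ at $t=a(r)$. For a Student target, $tF'-F$ starts at zero, and its derivative $tF''$ is first positive and then negative. So $\varrho'$ has at most one zero. With two eigenvalues, at most two levels are exceptional.

## 4 Beyond Ellipticity and Fixed Dimension

The next result removes both ellipticity and moments from the dichotomy of Anonymous (2027, Theorem 18).

**Theorem 6** (Star-shaped dichotomy). *Let the reference be Gaussian and assume A2. If $\mu$ is Gaussian or spherical, every level is exceptional. Otherwise the gap is strict on a nonempty open set of levels.*

We finally consider the size of the gap. Write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms.

**Theorem 7** (Superexponential gap). *Let $\Lambda>0$ be an unbounded random variable with $\mathbb E\Lambda^{-d}<\infty$ for all $d$. In dimension $d$, let the reference be Gaussian and let $\mu$ be the law of $\Lambda A_dX$. Here $A_d$ is symmetric positive definite and $X\sim\mathcal N(0,I_d)$ is independent of $\Lambda$. Suppose that*
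$$\frac{\|A_d\|}{\|A_d\|_F}\to0,\qquad \limsup_{d\to\infty}\frac{\operatorname{tr}A_d}{\sqrt d\,\|A_d\|_F}<1. \tag{1}$$
*Then, for every fixed $\alpha\in(0,1)$ and $r=G^{-1}(1-\alpha)$,*
$$\big(\operatorname{Vol}(C_r)/\operatorname{Vol}(H_r)\big)^{1/d}\longrightarrow\infty .$$

The condition on negative moments only ensures A2. The theorem applies, for example, to a Student law with fixed $\nu$ when half the eigenvalues of $\Sigma$ equal $1$ and the others equal $1.01$. It does not restrict the number of distinct eigenvalues. The proofs for this section are in Appendices E and F.

## 5 Conclusion

The volume gap of Brenier regions requires neither moments nor ellipticity. For the standard elliptical families it can vanish only at isolated levels, and with two eigenvalues it never vanishes.

**Limitations.** With three or more distinct eigenvalues in a fixed dimension, we do not exclude isolated exceptional levels. Theorem 2 gives no information on intervals where $\varrho$ is constant. All results concern the population map.

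## A Regularity and Exceptional Radii

Under A2, the density $f$ is locally bounded away from zero and infinity. We use two known facts.

**(R1)** For the Gaussian and uniform references, $Q$ is a homeomorphism of $B_{\bar R}$ onto $\mathbb R^d$ (Cordero-Erausquin & Figalli, 2019, Cor. 5). For the spherical uniform reference, it is a homeomorphism of $B_1\setminus\{0\}$ onto $\mathbb R^d\setminus K$, where $K:=\partial\varphi(0)$ is compact, convex and null (Figalli, 2018, Thm. 1.1). In the first two cases $K=\{Q(0)\}$. In all cases the conjugate $\varphi^*$ is finite on $\mathbb R^d$.

**(R2)** If $f$ is locally Hölder off $K$, then $Q$ is a $C^1$-diffeomorphism off the origin. This is the interior regularity of strictly convex Alexandrov solutions (Caffarelli, 1990; Figalli, 2017, Sec. 4.6.1). If the reference is Gaussian and $f$ is real-analytic on $\mathbb R^d$, then so is $Q$ (Morrey, 1958).

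Since $Q$ is an injective gradient of a convex function, $(Q(u)-Q(v))\cdot(u-v)>0$ for distinct nonzero $u,v$. We write $q(u):=\frac12u^\top Au$, and $\Pi_\theta$ for the orthogonal projection onto $\theta^\perp$.

*Proof of Lemma 1.* We have $r\in\mathcal E$ if and only if the two sets
$$\{0<|u|<r,\ N(Q(u))>a(r)\},\qquad\{r<|u|<\bar R,\ N(Q(u))<a(r)\}$$
are $\mu_U$-null. They are open, so this means that they are empty. Emptiness passes to limits in $r$, so $\mathcal E$ is closed.

Off the origin, $Q$ is an open map and $N$ has no local extremum. The resulting weak inequalities are therefore strict for $|u|\ne r$. Continuity gives equality for $|u|=r$. ∎

## B Rigidity of Thin Shells

*Proof of Theorem 2(i).* Let $r_n\in\mathcal E$ tend to $r$, with $r_n\ne r$. Then $r\in\mathcal E$. Dilating the source and the target, we may assume $r=a(r)=1$. This does not affect whether $\varrho'$ vanishes. Put $\delta_n:=r_n-1$.

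Let $\mathbb E_n$ denote expectation given that $|U|$ lies between $1$ and $r_n$. Parametrize this shell by $u=(1+\delta_ns)\theta$, with $(s,\theta)\in[0,1]\times\mathbb S$. The density of $(s,\theta)$ with respect to $ds\,d\sigma$ tends uniformly to one. By Lemma 1,
$$Z(U)\text{ and }T(U)\text{ have the same law under }\mathbb E_n. \tag{2}$$

*Step 1: compactness.* By (2) and the Fenchel–Young inequality,
$$\mathbb E_n[U^\top AZ(U)]=\mathbb E_n[\varphi(U)+\varphi^*(AT(U))]\ge\mathbb E_n[U^\top AT(U)].$$
All integrands are bounded. Using (2) again,
$$\mathbb E_n\,q(Z(U)-U)\le\mathbb E_n\,q(T(U)-U)=O(\delta_n^2). \tag{3}$$
By continuity, $Z(\theta)=\theta$ on $\mathbb S$. Moreover, $V_n(s,\theta):=(Z(u)-u)/\delta_n$ is bounded in $L^2(ds\,d\sigma)$. Pass to a subsequence along which it converges weakly to some $V$.

*Step 2: direction of the displacement.* The gradient of $\psi:=\varphi-q$ is $A(Z(u)-u)$, which vanishes on $\mathbb S$. After adding a constant, $\psi=0$ on $\mathbb S$. The functions $\psi_n(s,\theta):=\psi(u)/\delta_n$ satisfy
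$$\psi_n(0,\cdot)=0,\qquad\partial_s\psi_n=\delta_n\,\theta^\top AV_n,\qquad\nabla_{\mathbb S}\psi_n=(1+\delta_ns)\,\Pi_\theta AV_n .$$
The first two identities give $\psi_n\to0$ in $L^2$. Passing to the limit in the third, in the sense of distributions, gives $\Pi_\theta AV=0$. Hence
$$\int_0^1V(s,\theta)\,ds=v(\theta)A^{-1}\theta\qquad\text{for some scalar }v\in L^2(\sigma).$$

*Step 3: conservation of mass.* Let $\chi\in C_c^\infty(\mathbb R^d)$. By (2), $\mathbb E_n\chi(Z(U))=\mathbb E_n\chi(T(U))$. Expand both sides around $U$ and divide by $\delta_n$. The quadratic remainders vanish in the limit by (3). Since $(T(u)-u)/\delta_n\to\varrho'(1)s\theta$ uniformly, we obtain
$$\int v(\theta)\,\nabla\chi(\theta)\cdot A^{-1}\theta\,d\sigma=\frac{\varrho'(1)}2\int\nabla\chi(\theta)\cdot\theta\,d\sigma. \tag{4}$$
Let $b(\theta):=\theta^\top A^{-1}\theta>0$. First take $\chi(z)=(|z|-1)k(z/|z|)$ near $\mathbb S$, with $k$ an arbitrary smooth function. Then $\nabla\chi(\theta)=k(\theta)\theta$, and (4) gives $v=\varrho'(1)/(2b)$.

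Next take $\chi(z)=b(z/|z|)$ near $\mathbb S$. Then $\nabla\chi(\theta)=2\Pi_\theta A^{-1}\theta$, and (4) becomes
$$\varrho'(1)\int\frac{|\Pi_\theta A^{-1}\theta|^2}{b(\theta)}\,d\sigma=0 .$$
The integral is positive because $A$ is not scalar. Thus $\varrho'(1)=0$. ∎

## C A Comparison Principle on Annuli

*Proof of Theorem 2(ii).* Write $A=\operatorname{diag}(\lambda_1I_k,\lambda_2I_l)$ with $\lambda_1\ne\lambda_2$. Let $\bar{\mathcal E}:=\mathcal E\cup\{0,\bar R\}$, and set $a(0):=0$ and $a(\bar R):=\infty$. We prove the following claim.

> If $s<r<t$ belong to $\bar{\mathcal E}$, then $\varrho'$ vanishes somewhere in $(s,t)$.

The claim suffices. Given $r_1<\dots<r_n$ in $\mathcal E$, put $r_0=0$ and $r_{n+1}=\bar R$. Each interval $(r_{i-1},r_{i+1})$ contains a zero of $\varrho'$, and no point lies in more than two of these intervals.

Suppose the claim fails. After exchanging the two blocks if necessary,
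$$(\lambda_1-\lambda_2)\,\varrho'>0\quad\text{on }(s,t). \tag{5}$$

*Step 1: reduction to a quadrant.* By uniqueness, $Z$ commutes with $O(k)\times O(l)$. For $u=(u',u'')$, the first block of $Z(u)$ is fixed by the stabilizer of $u'$, so it is a multiple of $u'$. When $u'\ne0$, strict monotonicity between $u$ and $(-u',u'')$ shows that the multiple is positive. The same holds for the second block.

The set $K$ is invariant, convex and null. It therefore contains $0$, and it contains no point with both blocks nonzero.

Restrict $Z$ and $T$ to a plane spanned by one unit vector from each block. By (R1) and (R2), both become $C^1$-diffeomorphisms of $\{u\in(0,\infty)^2:|u|<\bar R\}$ onto $(0,\infty)^2$. They extend continuously to the open half-axes and preserve each of them. Both push the law $\pi$ of $(|U'|,|U''|)$ to one and the same law. These two laws have densities
$$p(u)\propto f_U(u)\,u_1^{k-1}u_2^{l-1},\qquad\tilde p(z)\propto g(|z|^2)\,z_1^{k-1}z_2^{l-1}.$$

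For $S\in\{Z,T\}$, write $S_{ij}=\partial_jS_i$. The matrices $\operatorname{diag}(\lambda_1,\lambda_2)DZ$ and $DT=\varrho I+\varrho'uu^\top/|u|$ are symmetric positive definite. Hence
$$\lambda_1Z_{12}=\lambda_2Z_{21},\qquad T_{12}=T_{21}=\varrho'(|u|)\,u_1u_2/|u|, \tag{6}$$
and $S_{22}>0$, $\det DS>0$. In particular, $S_2$ is strictly increasing in $u_2$, and $(S^{-1})_1$ is strictly increasing in $z_1$.

*Step 2: a difference of distribution functions.* Let $(r_-,r_+)$ be any of $(s,r)$, $(r,t)$ and $(s,t)$. By Lemma 1, both $Z$ and $T$ send
$$\Omega:=\{u\in(0,\infty)^2:r_-<|u|<r_+\}\quad\text{onto}\quad\tilde\Omega:=\{z\in(0,\infty)^2:a(r_-)<|z|<a(r_+)\}.$$
Let $\pi_\Omega$ be the restriction of $\pi$ to $\Omega$, and define
$$D_\Omega(x,y):=\pi_\Omega(u_1\le x,\ Z_2\le y)-\pi_\Omega(u_1\le x,\ T_2\le y). \tag{7}$$
Since $Z_2$ and $T_2$ have the same distribution under $\pi_\Omega$, we also have
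$$D_\Omega(x,y)=\pi_\Omega(u_1>x,\ Z_2>y)-\pi_\Omega(u_1>x,\ T_2>y). \tag{8}$$
The marginals have no atoms, so $D_\Omega$ is continuous on $[0,\infty]^2$. It vanishes outside the rectangle $(0,r_+)\times(0,a(r_+))$.

Fix $(x,y)$ in this rectangle. The slice $I_x:=\{w:(x,w)\in\Omega\}$ is an open interval. The set $\{w\in I_x:S_2(x,w)\le y\}$ is an initial segment of it. Let $\eta_S(x,y)$ be the upper endpoint of this segment, or $\inf I_x$ if the segment is empty. Define $\zeta_S(x,y)$ in the same way from the slice $\{w:(w,y)\in\tilde\Omega\}$ and the condition $(S^{-1})_1(w,y)\le x$. Fubini's theorem, in the source and in the target, gives
$$\partial_xD_\Omega=\int_{\eta_T}^{\eta_Z}p(x,w)\,dw,\qquad\partial_yD_\Omega=\int_{\zeta_T}^{\zeta_Z}\tilde p(w,y)\,dw. \tag{9}$$

These formulas hold at every point of the rectangle, because the slice integrals are continuous. Indeed, $1_\Omega(x,w)1\{S_2(x,w)\le y\}p(x,w)$ is continuous at a given $x$ for all but at most three values of $w$. It is dominated, locally in $x$, because $f_U$ is radially nonincreasing. The same reasoning applies in the target, since $g$ decreases.

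*Step 3: no minimum at a coincidence point.* Suppose that $u\in\Omega$ and $Z(u)=T(u)$. We show that $(x,y):=(u_1,T_2(u))$ is not a local minimum of $D_\Omega$.

By the implicit function theorem, $\eta_S$ and $\zeta_S$ are $C^1$ near $(x,y)$ and satisfy $S(x,\eta_S)=(\zeta_S,y)$. Thus
$$\partial_x\eta_S=-S_{21}/S_{22},\qquad\partial_y\zeta_S=S_{12}/S_{22}.$$
At $(x,y)$ we have $\eta_Z=\eta_T$ and $\zeta_Z=\zeta_T$. Put $\tau:=T_{12}(u)/T_{22}(u)$. Differentiating (9) at that point gives
$$\partial_x^2D_\Omega=p(u)\Big(\tau-\frac{Z_{21}}{Z_{22}}\Big),\qquad\partial_y^2D_\Omega=\tilde p(T(u))\Big(\frac{Z_{12}}{Z_{22}}-\tau\Big).$$
By (6) and (5),
$$\frac{\lambda_2}{p(u)}\,\partial_x^2D_\Omega+\frac{\lambda_1}{\tilde p(T(u))}\,\partial_y^2D_\Omega=(\lambda_2-\lambda_1)\tau<0 .$$
This excludes a local minimum.

*Step 4: $D_\Omega\ge0$.* Otherwise $D_\Omega$ attains a negative minimum at a point $(x,y)$ of the rectangle. There (9) gives $\eta_Z=\eta_T=:\eta$ and $\zeta_Z=\zeta_T$. There are three cases.

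- Suppose $\eta\in I_x$. Then $u=(x,\eta)$ satisfies $Z(u)=(\zeta_Z,y)=T(u)$, contradicting Step 3.
- Suppose $\eta=\inf I_x$. Then $T_2>y>0$ on the whole slice. The slice cannot reach the horizontal axis, where $T_2=0$, so $x<r_-$. Any $u\in\Omega$ with $u_1\le x$ can then be moved along its circle onto the slice without increasing $T_2$. Hence $T_2(u)>y$. The last term of (7) vanishes, so $D_\Omega(x,y)\ge0$.
- Suppose $\eta=\sup I_x$. Then $T_2\le y$ on the whole slice. Any $u\in\Omega$ with $u_1>x$ can be moved along its circle onto the slice, and this increases $T_2$. Hence $T_2(u)\le y$. The last term of (8) vanishes, so $D_\Omega(x,y)\ge0$.

Each case is a contradiction.

*Step 5: the two sides are incompatible.* Let $\Omega_-$, $\Omega_+$ and $\Omega_0$ correspond to $(s,r)$, $(r,t)$ and $(s,t)$. Then $D_{\Omega_0}=D_{\Omega_-}+D_{\Omega_+}$.

Let $\Gamma$ be the closed quarter circle of radius $r$. The map $Z$ sends $\Gamma$ continuously and injectively into the quarter circle of radius $a(r)$, and it preserves the half-axes. So $Z_2$ is a strictly decreasing function of $u_1$ along $\Gamma$.

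Fix $u\in\Gamma$ off the axes, and put $(x,y):=(u_1,Z_2(u))$. If $v\in\Omega_-$ and $v_1>x$, moving $v$ vertically up to $\Gamma$ shows that $Z_2(v)<y$. If $v\in\Omega_+$ and $v_1\le x$, moving $v$ down to $\Gamma$ shows that $Z_2(v)>y$. By (8) and (7),
$$D_{\Omega_-}(x,y)=-\pi_{\Omega_-}(v_1>x,\ T_2>y),\qquad D_{\Omega_+}(x,y)=-\pi_{\Omega_+}(v_1\le x,\ T_2\le y).$$
By Step 4, both masses are zero. If $T_2(u)>y$, the first set would contain a nonempty open set near $u$. If $T_2(u)<y$, the second would. Therefore $T_2(u)=Z_2(u)$. Since $|T(u)|=|Z(u)|$, we get $T(u)=Z(u)$.

Now $D_{\Omega_0}$ is nonnegative and vanishes at $(u_1,T_2(u))$, with $u\in\Omega_0$. This contradicts Step 3. ∎

## D Standard Families

*Proof of Corollary 3.*

*Step 1: $\varrho'$ has no zero.* Suppose $\varrho'(r)=0$, and let $c:=\varrho(r)=a'(r)$. The spherical vectors $U$ and $T(U)/c$ give the same mass to $B_r$. Differentiating $F\circ a=G$ shows that their densities also agree on the sphere of radius $r$.

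In case (b), one density is constant and the other is strictly decreasing. Their masses on $B_r$ then differ, a contradiction.

In case (a), the logarithm of the density ratio is $\ell(|u|^2)$, where $\ell(s)=\log g(c^2s)+s/2+\text{const}$. It vanishes at $r^2$. Equality of the masses inside and outside $B_r$ gives further zeros in $(0,r^2)$ and in $(r^2,\infty)$. A convex or concave function with three zeros does not change sign. Both densities integrate to one, so $\ell\equiv0$ and $\log g$ is affine, a contradiction.

In case (a), $g$ is locally Lipschitz on $(0,\infty)$. Theorem 2 now gives the first two assertions. For Student targets, it remains to exclude accumulation at $0$ and at $\infty$.

*Step 2: small radii.* By (R2), for $\theta,\theta'\in\mathbb S$ the function $r\mapsto|Z(r\theta)|^2-|Z(r\theta')|^2$ is analytic on $\mathbb R$. It vanishes on $\mathcal E$. If $\mathcal E$ accumulated at $0$, then $|Z|$ would be radial. The homeomorphism $Z$ would send every centered ball onto a centered ball, necessarily of the same mass. Then $\mathcal E=(0,\infty)$, contradicting the first assertion.

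*Step 3: large radii.* We use only monotonicity; see de Valk & Segers (2018) for a general study of tails of transport plans. Since $1-F(t)\asymp t^{-\nu}$ and $1-G(r)\asymp r^{d-2}e^{-r^2/2}$, we have $a(r-1)/a(r)\to0$.

We first show that, for large $r$,
$$|Q(v)|\le3\|A\|\,a(r-1)\qquad\text{whenever }|v|\le r-5. \tag{10}$$
Assume $Q(v)\ne0$. The unit ball centered at $v+2Q(v)/|Q(v)|$ has Gaussian mass at least $c_de^{-(r-2)^2/2}$, which exceeds $1-G(r-1)$ for large $r$. It therefore contains a point $x$ with $|Z(x)|\le a(r-1)$. Monotonicity gives
$$3|Q(x)|\ge Q(x)\cdot(x-v)\ge Q(v)\cdot(x-v)\ge|Q(v)|,$$
which proves (10).

Suppose now that $r\to\infty$ within $\mathcal E$. Let $r<|u|<r+1$ and $y=Q(u)$, so that $|y|\ge\lambda_{\min}(A)\,a(r)$. Take $v=(r-5)y/|y|$. By monotonicity and (10),
$$u\cdot\frac y{|y|}\ge r-5-\frac{2r\,|Q(v)|}{|y|}=r(1-o(1)),$$
uniformly in $u$. Also $\mathbb P(|U|\ge r+1\mid|U|>r)\to0$. Hence the law of $Q(U)/|Q(U)|$ given $|U|>r$ converges to $\sigma$.

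For $r\in\mathcal E$, however, this is the law of $Y/|Y|$ given $N(Y)>a(r)$. Its $\sigma$-density is proportional to $|A^{-1}\theta|^{-d}$, which is nonconstant and does not depend on $r$. So $\mathcal E$ is bounded. ∎

## E Star-Shaped Targets

*Proof of Theorem 6.* For a Gaussian target $Q$ is linear, and for a spherical target it is radial. In both cases it sends balls to HDRs (Anonymous, 2027, Theorem 18(ii)). Since $\mathcal E$ is closed, it remains to show that $\mathcal E=(0,\infty)$ forces one of these two cases.

*Step 1: separation of variables.* Assume $\mathcal E=(0,\infty)$. Let $Y=Q(U)$, $\Theta=U/|U|$ and $y_r(\theta):=Q(r\theta)/a(r)$. In polar coordinates, $W:=Y/N(Y)$ is independent of $N(Y)=a(|U|)$. Since $W=y_{|U|}(\Theta)$, the vector $y_r(\Theta)$ has the law of $W$ for almost every $r$. By continuity this holds for all $r$.

Put $h_r(\theta):=\varphi(r\theta)/(ra(r))$ and $h_r^*(w):=\varphi^*(a(r)w)/(ra(r))$. Then
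$$h_r(\theta)+h_r^*(w)\ge\theta\cdot w,\qquad\text{with equality at }w=y_r(\theta). \tag{11}$$
Integrating (11) along $w=y_s(\theta)$ gives $\mathbb E[\Theta\cdot y_r(\Theta)]\ge\mathbb E[\Theta\cdot y_s(\Theta)]$. Exchanging $r$ and $s$ shows that these means are equal. By continuity, equality then holds in (11) at $w=y_s(\theta)$ for every $\theta$.

Thus $\theta$ minimizes $\theta'\mapsto h_r(\theta')-\theta'\cdot y_s(\theta)$ on $\mathbb S$, and
$$\nabla_{\mathbb S}h_r(\theta)=\Pi_\theta y_s(\theta)=\nabla_{\mathbb S}h_s(\theta).$$
It follows that $\varphi(r\theta)=ra(r)h(\theta)+c(r)$ for $C^1$ functions $h$ and $c$, with $\int h\,d\sigma=0$.

*Step 2: the radial map is linear.* Differentiating in $r$ gives
$$\theta\cdot y_r(\theta)=\Big(1+\frac{ra'(r)}{a(r)}\Big)h(\theta)+\frac{c'(r)}{a(r)}.$$
By Step 1, the $\sigma$-mean of the left side does not depend on $r$. Neither does its second moment, which equals $\mathbb E|W|^2-\int|\nabla_{\mathbb S}h|^2d\sigma$. Hence its variance $(1+ra'/a)^2\int h^2d\sigma$ is constant in $r$.

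If $h\equiv0$, then $\varphi$ is radial. So $N$ is constant on a centered sphere, and $\mu$ is spherical.

Otherwise $ra'/a$ is constant, so $a(r)=\kappa r^\beta$. Both $F(t)$ and $G(t)$ are of exact order $t^d$ at zero, so $\beta=1$.

*Step 3: the potential is quadratic.* Differentiating $F(\kappa r)=G(r)$ gives $g(\kappa^2r^2)\propto e^{-r^2/2}$. Therefore $f(Q(u))\propto f_U(u)$, and the homeomorphism $Q$ multiplies Lebesgue measure by a constant. So $\varphi$ is a strictly convex Alexandrov solution of $\det D^2\varphi=\text{const}>0$ on $\mathbb R^d$, and it is smooth by interior regularity.

The Jörgens–Calabi–Pogorelov theorem states that every smooth convex solution of this equation on $\mathbb R^d$ is a quadratic polynomial (Pogorelov, 1972). Hence $Q$ is affine and $\mu$ is Gaussian. ∎

## F The Gap in High Dimension

We use the inequality of Talagrand (1996), $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\,\|\,\gamma)$ for $\gamma=\mathcal N(0,I_d)$. In particular, $W_2^2(\rho,\gamma)\le2\log(1/p)$ when $\rho\le\gamma/p$.

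*Proof of Theorem 7.* Write $A=A_d$ and $U:=Z^{-1}(\Lambda X)$. Then $U\sim\gamma$ and $Q(U)=\Lambda AX$. Let
$$\xi:=\frac{U^\top AU-\operatorname{tr}A}{\sqrt2\,\|A\|_F},$$
which has mean zero and variance one.

Fix $M>0$. Choose $M'$ with $p_0:=\mathbb P(M+1\le\Lambda\le M')>0$, and put $t:=\sqrt{2/p_0}$. Consider the events
$$E_1:=\{\Lambda\le M,\ \xi\ge t+1\},\qquad E_2:=\{M+1\le\Lambda\le M',\ \xi\le t\},$$
with probabilities $p_1$ and $p_2$. Chebyshev's inequality gives $p_2\ge p_0/2$.

*Step 1: $p_1\to0$.* Assume $p_1>0$ and put $L:=\log(1/(p_1p_2))$. Let $(U_i,\Lambda_i,X_i)$ have the law of $(U,\Lambda,X)$ given $E_i$. The laws of $U_i$ and $X_i$ are at most $\gamma/p_i$. By Talagrand's inequality, the triangle inequality and gluing, we can adjoin a copy $U_2'$ of $U_2$ to the first triple, and a copy $U_1'$ of $U_1$ to the second, so that
$$\mathbb E|U_2'-X_1|^2\le4L,\qquad\mathbb E|U_1'-X_2|^2\le4L .$$

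If $Q(u)=\lambda Ax$ with $\lambda>0$, convexity gives
$$\varphi(u')-\varphi(u)\ge\lambda x^\top A(u'-u)\ge\lambda\big[q(u')-q(u)-q(u'-x)\big].$$
The values of $q(U)$ on $E_1$ exceed those on $E_2$ by at least $\|A\|_F/\sqrt2$. Consequently
$$\begin{aligned}\varphi(U_2')-\varphi(U_1)&\ge-M\,[q(U_1)-q(U_2')]-M'q(U_2'-X_1),\\ \varphi(U_1')-\varphi(U_2)&\ge(M+1)[q(U_1')-q(U_2)]-M'q(U_1'-X_2).\end{aligned}$$
All terms are integrable. Indeed, $Q(0)=0$ by symmetry, so $0\le\varphi(U_i)-\varphi(0)\le\Lambda_iU_i^\top AX_i$, and $\Lambda_i\le M'$. Adding the expectations cancels the left sides and yields
$$\|A\|_F/\sqrt2\le4M'\|A\|\,L .$$
By (1), $L\to\infty$. Since $p_2\ge p_0/2$, we conclude that $p_1\to0$.

*Step 2: the ball contains large scales.* Let $\xi':=(|U|^2-d)/\sqrt{2d}$. Its correlation with $\xi$ is $\operatorname{tr}A/(\sqrt d\,\|A\|_F)$. By (1) and the Lindeberg theorem, every subsequence of $(\xi,\xi')$ has a further subsequence with a nondegenerate bivariate normal limit. Also $(r^2-d)/\sqrt{2d}$ tends to the $(1-\alpha)$-quantile of $\mathcal N(0,1)$. Hence
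$$\liminf_{d\to\infty}\mathbb P(|U|\le r,\ \xi\ge t+1)>0 .$$
By Step 1, there is $\delta>0$ such that $\mathbb P(|U|\le r,\ \Lambda>M)\ge\delta$ for all large $d$.

*Step 3: volume.* The event $\{|U|\le r\}$ equals $\{\Lambda X\in A^{-1}C_r\}$. By independence of $\Lambda$ and $X$, some $\lambda>M$ satisfies $\gamma(\lambda^{-1}A^{-1}C_r)\ge\delta$. Centered balls minimize volume at given Gaussian mass, and $\gamma(B_{\sqrt d/2})\to0$. So, for large $d$,
$$\operatorname{Vol}(A^{-1}C_r)\ge\operatorname{Vol}(B_{M\sqrt d/2}).$$
On the other hand, $A^{-1}H_r$ is a ball whose radius is the $(1-\alpha)$-quantile of $\Lambda|X|$. By tightness of $\Lambda|X|/\sqrt d$, this radius is at most $c_\alpha\sqrt d$, with $c_\alpha$ independent of $d$ and $M$. Therefore
$$\liminf_{d\to\infty}\big(\operatorname{Vol}(C_r)/\operatorname{Vol}(H_r)\big)^{1/d}\ge\frac M{2c_\alpha}.$$
Since $M$ is arbitrary, the theorem follows. ∎
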